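\documentclass{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist{nosep,leftmargin=2.2em}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Polynomial-Time Approximation Scheme for Exact Gaussian PQ}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how closely the best Product Quantizer (PQ) of a $d$-dimensional Gaussian can be approximated.
Liberty, Padaki and Ingber recently gave a guarantee for a surrogate cost, the Extended Zador (EZ) model, with a ratio that depends on how well the instance can be packed.
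We prove three results:
(i) for every covariance, every number of segments and every number $k$ of centers per segment, a deterministic algorithm finds a rotation, segments and codebooks whose \emph{true} mean squared error is within a factor $1+\eps$ of the optimum, in time $d\cdot k^{f(\eps)}$ after one eigendecomposition;
(ii) the ratio $1+\eps$ is also achievable in the EZ model, on every instance and at every bit budget;
and (iii) unless $\mathrm P=\mathrm{NP}$, the running time in (i) can be made polynomial neither in $(d,k,1/\eps)$ nor, for fixed $\eps$, in $(d,\log k)$.
The algorithm also returns a lower bound on the true optimum that certifies its ratio.
\end{abstract}

\section{Introduction}

Product Quantization (PQ)~\citep{jegou} is a standard way to compress the vectors held in large similarity search systems.
It splits the coordinates into $m$ segments and stores, for each segment, the index of the nearest of $k=2^C$ centers.
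Optimized PQ~\citep{ge} first rotates the data.
Designing such a quantizer therefore involves three choices: the rotation, the segments and the codebooks.

For Gaussian data, \citet{lpi} settled the first choice by proving that the eigenbasis of the covariance is optimal.
For the second, they replaced the $k$-means error by an empirically calibrated formula, the Extended Zador (EZ) model.
Their algorithm EZPQ allocates bits to coordinates and packs these allocations into $m$ bins of capacity $C$.
Its guarantee, the Second-Order Packing Bound, states that for $C\le 8$ every locally optimal packing satisfies
\begin{equation}\label{eq:old}
\frac{\mathrm{ALG}}{\mathrm{LB}}\;\le\;1+\frac{16}{d'}\sum_g\frac{\delta_g^2}{|g|}.
\end{equation}
Here $\mathrm{ALG}$ is the EZ cost of the packing, $\mathrm{LB}$ is a lower bound on the EZ optimum, $d'$ counts the coordinates that receive bits, and $\delta_g$ is the overload of segment $g$.
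EZPQ does very well on the real spectra they test, but~\eqref{eq:old} has two limitations.
It does not bound the actual quantization error, even for Gaussian data.
Nor can the user prescribe the ratio, which is determined by the instance and the packer.
We know of no other approximation guarantee for this problem.

Existing tools do not directly remove either limitation.
Optimal Gaussian codebooks are known in few cases; see \citet{gou} for three centers and isotropic covariance.
Euclidean $k$-means has approximation schemes in fixed dimension~\citep{frs,ckm}, but it is APX-hard in general~\citep{awasthi}.
Shannon's bound is known to be asymptotically sharp for long memoryless blocks~\citep{kostina} and for broad classes of infinite-dimensional Gaussians~\citep{dereich,lp}, whereas a segment may be short and arbitrarily skewed.
The classical schemes for load balancing~\citep{hs,alon} perturb loads by a factor $1+\eps$, which here can change the error by a factor $k^{\Theta(\eps)}$.

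In this paper, we replace~\eqref{eq:old} by the ratio $1+\eps$, for all instances and all $C$, and we prove it for the exact objective as well as for EZ (Theorem~\ref{thm:main}).
For fixed $\eps$ the running time is linear in $d$ and polynomial in $k$.
We first isolate three properties that the two costs share (Section~\ref{sec:regular}).
We then approximate the exact cost of one segment of any width (Section~\ref{sec:single}).
The central step is an exchange argument.
It shows that, apart from singletons, the segments of some near-optimal solution all carry $O_\eps(\log k)$ bits above one \emph{common} water level.
This reduces segmentation to a shortest path in a graph of polynomial size (Section~\ref{sec:path}).
Section~\ref{sec:algorithm} assembles the algorithm and gives instances on which it beats EZPQ by an unbounded factor.
Section~\ref{sec:hard} proves that no fully polynomial scheme exists unless $\mathrm P=\mathrm{NP}$.

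\subsection{Problem Definition and Setup}

The source is $X\sim\N(0,\Sigma)$, where $\Sigma\succ0$ has eigenvalues $v_1,\dots,v_d$ and eigenbasis $U$.
We are given integers $k\ge2$ and $1\le m\le d$.
A \emph{segmentation} $G$ consists of disjoint, possibly empty sets $g_1,\dots,g_m\subseteq[d]$.
The remaining coordinates, $g_0$, are not quantized.
For $R\in O(d)$ and $\tilde\Sigma=R\Sigma R^\top$, let
\[
\cost(R,G)=\sum_{i=1}^mF(\tilde\Sigma_{g_i})+\mathrm{Tr}(\tilde\Sigma_{g_0}),
\qquad
\OPT=\min_{R,G}\cost(R,G),
\]
where $\tilde\Sigma_g$ is a principal block and the segment cost $F$ depends only on its eigenvalues.
In the eigenbasis we write $F(g)$ and $\cost(G)$, and we put $v(g)=\sum_{j\in g}v_j$.

\emph{Exact cost:}
$F(g)=\min_{|S|\le k}\E\,\dist(X_g,S)^2$, where $X_g$ has independent coordinates $\N(0,v_j)$, $j\in g$.
With this cost, $\OPT$ is the least mean squared error of any rotated product quantizer.

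\emph{EZ cost:}
$F(g)=\min\{\sum_{j\in g}v_j4^{-\varphi(b_j)}: b\ge0,\ \sum_jb_j\le C\}$, where $C=\log_2k$.
The effective bit rate $\varphi$ satisfies $\varphi(0)=0$ and $0<\varphi'\le1$ on $[0,C]$.

\emph{The rotation:}
Theorem~1 of \citet{lpi} states that $\OPT=\min_G\cost(U^\top,G)$ for the exact cost.
Its proof needs only that $F$ is a symmetric concave function of the eigenvalues of the block.
It therefore also covers the EZ cost, which is a minimum of linear functions.
Our algorithm takes $R=U^\top$.

\emph{Conventions:}
Throughout, $0<\eps\le1/2$, and $f(\eps)$ denotes a function of $\eps$ alone that may change between statements.
Running times exclude the eigendecomposition.
They count arithmetic operations and evaluations of elementary functions and Gaussian quantiles.

\section{Both Costs are Regular}\label{sec:regular}

The segmentation algorithm needs no formula for $F$.
It only uses the fact that $F$ divides a fixed amount of information among the coordinates, and does so within a constant factor of reverse water-filling.

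Put $B=2\ln k$ and $x_+=\max\{x,0\}$.
The \emph{load} of $g$ at level $t>0$ is
\[
\load_g(t)=\sum_{j\in g}\big(\ln(v_j/t)\big)_+ .
\]
The \emph{water level} $\theta(g)$ is the solution of $\load_g(\theta)=B$, with $\theta(\emptyset)=0$.
Shannon's distortion is $D(g)=\sum_{j\in g}\min\{v_j,\theta(g)\}$.
The definitions give
\begin{equation}\label{eq:load}
\begin{gathered}
\theta(g)\le t\iff\load_g(t)\le B,\qquad
\theta(g)\le D(g)\le|g|\,\theta(g),\\
\load_g(te^x)\le(\load_g(t)-x)_+\quad\text{for }x\ge0 .
\end{gathered}
\end{equation}

For $K\ge1$, call $F$ \emph{$K$-regular} if there are nonempty compact sets $\mathcal R_n\subset[0,\infty)^n$ of \emph{rate vectors} such that
\[
F(g)=\min_{r\in\mathcal R_{|g|}}\sum_{j\in g}v_je^{-r_j}
\]
and the following properties hold.
\begin{enumerate}[label=(\alph*)]
\item Permuting a rate vector, deleting an entry, or appending a zero gives a rate vector.
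\item Every rate vector has $\sum_jr_j\le B$.
\item $F(g)\le K\,D(g)$ for all variances.
\end{enumerate}
Constants in $O(\cdot)$ depend only on $K$.

\begin{lemma}[Regularity]\label{lem:regular}
The exact cost is $K$-regular for an absolute constant $K$.
The EZ cost is $K$-regular with $K=4^{C-\varphi(C)}$, which is below $2.7$ for the spline of \citet{lpi}.
\end{lemma}

\begin{proof}
For EZ take $r_j=\varphi(b_j)\ln4$, with $b$ ranging over the feasible allocations.
Property (a) is clear, and (b) follows from $\varphi(b)\le b$.
For (c), take $b_j=(\log_4(v_j/\theta(g)))_+$ and note that $b-\varphi(b)$ is nondecreasing.

For the exact cost, let $Z\sim\N(0,I_n)$.
Let $J$ be any random variable that is defined jointly with $Z$ and takes at most $k$ values.
Set $e^{-r_j}=\E(Z_j-\E[Z_j\mid J])^2$, and let $\mathcal R_n$ be the closure of the set of these vectors.
This represents $F$, because conditional means are the best centers for a given $J$, and the nearest center is the best $J$ for given centers.
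Property (a) holds because $J$ need not be a function of $Z$.
The Gaussian rate-distortion bound and the independence of the $Z_j$ give (b)~\citep{ct}:
\[
\sum_jr_j\le2\sum_jI(Z_j;J)\le2I(Z;J)\le2\ln k .
\]

For (c) we use Zador's theorem on the line~\citep[Theorem~6.2]{gl}.
It provides a constant $\kappa\ge1$ such that, for every $n\ge1$, some $n$-point codebook for $\N(0,1)$ has an error with fourth moment at most $\kappa^2/n^4$.
Put $K=4\kappa$.
Suppose that $v_j\ge t$ for all $j$ in a set $h$.
Give coordinate $j$ such a codebook, rescaled, with $\lfloor\sqrt{v_j/t}\rfloor\ge\frac12\sqrt{v_j/t}$ points.
By Minkowski's inequality, the product $S$ of these codebooks satisfies
\begin{equation}\label{eq:scalar}
|S|\le e^{\load_h(t)/2},\qquad\big(\E\,\dist(X_h,S)^4\big)^{1/2}\le K|h|\,t .
\end{equation}
Apply this with $t=\theta(g)$ and $h=\{j\in g:v_j\ge t\}$, and reconstruct the other coordinates as zero.
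\end{proof}

\begin{lemma}[Basic Inequalities]\label{lem:basic}
Let $F$ be $K$-regular, let $g\neq\emptyset$, and put $\theta=\theta(g)$.
\begin{enumerate}[label=(\roman*)]
\item $F$ is nondecreasing and homogeneous of degree one in the variances. For $h\subseteq g$,
\[F(h)+F(g\setminus h)\le F(g)\le F(h)+v(g\setminus h).\]
\item $F(g)\ge v(g)/k^2$ and $F(g)\ge|g|\,(k^{-2}\prod_{j\in g}v_j)^{1/|g|}$.
\item $F(g)\ge D(g)$. If $r$ attains $F(g)$ and $g^+=\{j\in g:v_j>\theta\}$, then
\[F(g)\ge\theta\Big(|g^+|+\sum_{j\in g\setminus g^+}r_j\Big).\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the form of $F$ and from (a).
Part (ii) follows from (b) and the AM-GM inequality.
For (iii), use $e^x\ge1+x$, then $\load_g(\theta)=B$ and (b):
\[
\sum_{j\in g^+}v_je^{-r_j}\ge\theta\sum_{j\in g^+}\big(1+\ln(v_j/\theta)-r_j\big)\ge\theta\Big(|g^+|+\sum_{j\in g\setminus g^+}r_j\Big).
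\]
This is the second claim.
Adding $v_je^{-r_j}\ge v_j-\theta r_j$ for each $j\in g\setminus g^+$ gives the first.
\end{proof}

\section{The Exact Cost of a Segment can be Approximated}\label{sec:single}

In this section $F$ is the exact cost.
Coordinates far below the water level can be ignored.
If few coordinates remain, the problem has bounded dimension.
If many remain, we cut them into blocks of bounded dimension that nearly attain Shannon's bound.
Such block codes are also the basis of the asymptotic results of \citet{lp}.
The two lemmas below are standard arguments, arranged so that their bounds are uniform in the spectrum and the rate.

\begin{lemma}[Bounded Width]\label{lem:fixed}
Suppose that $|h|$ is bounded by a function of $\eps$, and let $1\le k'\le k$.
In time $k^{f(\eps)}$ one can find a $k'$-point codebook for $X_h$ whose error is within a factor $1+O(\eps)$ of the best such codebook, and estimate this error within a factor $1\pm O(\eps)$.
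\end{lemma}

\begin{proof}
Cut the line into $Q=\lceil3k/\eps\rceil^4$ intervals of equal $\N(0,1)$ probability, and map each interval to its conditional mean.
The two unbounded intervals have conditional variance at most $1$.
The others have total length at most $2\sqrt{2\ln Q}$.
The mean squared error is therefore at most $(2+8\ln Q)/Q\le\eps^2/k^2$.

Doing this in every coordinate gives a vector $\hat X$ that is uniform on $Q^{|h|}$ points.
By Lemma~\ref{lem:basic}(ii), $\E\|X_h-\hat X\|^2\le\eps^2v(h)/k^2\le\eps^2F(h)$.
Hence, for every $S$, the $L^2$ norms of $\dist(X_h,S)$ and $\dist(\hat X,S)$ differ by at most $\eps\sqrt{F(h)}$.
The first norm is at least $\sqrt{F(h)}$ whenever $|S|\le k$.

For fixed dimension and fixed $\eps$, a deterministic algorithm finds a $(1+\eps)$-approximate Euclidean $k'$-means solution in time polynomial in $k'$ and the number of points~\citep{frs,ckm}.
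Run it on the support of $\hat X$, and return its centers and their cost on $\hat X$.
\end{proof}

\begin{lemma}[Long Blocks]\label{lem:block}
Let $p=\lceil c/\eps^4\rceil$ for a large enough absolute constant $c$.
If $|h|=p$ and $v_j\ge e^\eps\theta>0$ for all $j\in h$, then $X_h$ has a codebook with at most $N=e^{\load_h(\theta)/2}$ points and error at most $(1+O(\eps))\,p\theta$.
\end{lemma}

\begin{proof}
We combine Shannon's random code with a scalar code that controls its failures.
Put $t=e^\eps\theta$.
Write $X_h=Y+W$ with independent $Y_j\sim\N(0,v_j-t)$ and $W_j\sim\N(0,t)$.
By Bayes' rule, the law of $Y$ given $X_h$ has density $e^\iota$ with respect to the law of $Y$, where
\[
\iota=\ln N-\frac{\eps p}2+\frac12\sum_{j\in h}\frac{X_j^2}{v_j}-\frac{\|W\|^2}{2t}.
\]
Let $\mathcal A$ be the event that the two $\chi^2_p$ variables $\sum_jX_j^2/v_j$ and $\|W\|^2/t$ are both within $\eps p/4$ of $p$.
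Chebyshev's inequality gives $\Pr(\mathcal A^c)\le64/(\eps^2p)$.
On $\mathcal A$ we have $\iota\le\ln N-\eps p/4$.

Put $a(x)=\Pr(\mathcal A\mid X_h=x)$.
By change of measure, an independent copy of $Y$ lies within squared distance $(1+\eps/4)pt$ of $x$ with probability at least $a(x)e^{\eps p/4}/N$.
Draw $\lfloor N/2\rfloor\ge N/4$ copies.
Since $e^{-az}\le1-a+e^{-z}$ for $a\in[0,1]$, all of them miss $X_h$ with probability at most
\[
\frac{64}{\eps^2p}+\exp\big(-e^{\eps p/4}/4\big)\le(\eps/K)^2 .
\]
Now add the codebook~\eqref{eq:scalar} at level $t$, which has at most $Ne^{-\eps p/2}\le N/2$ points.
By Cauchy-Schwarz, the expected error of the union is at most $(1+\eps/4)pt+(\eps/K)\,Kpt$.
Some outcome of the draw does at least this well.
\end{proof}

\begin{theorem}[One Segment]\label{thm:single}
For every nonempty $g$, a deterministic algorithm running in time $|g|\,k^{f(\eps)}$ finds a codebook with at most $k$ points and error at most $(1+O(\eps))F(g)$.
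It also finds an estimate $\hat F(g)=(1\pm O(\eps))F(g)$.
\end{theorem}

\begin{proof}
Compute $\theta=\theta(g)$, which takes linear time by repeated median selection.
Let $h=\{j\in g:v_j>\eps\theta\}$, and let $p$ be as in Lemma~\ref{lem:block}.

Suppose first that $|h|\le Kp/\eps^2$.
If $r$ attains $F(g)$, then Lemma~\ref{lem:basic}(i) and (iii) give
\[
F(g)\le F(h)+v(g\setminus h)\le F(g)+\sum_{j\in g\setminus h}v_j(1-e^{-r_j})\le F(g)+\eps\theta\sum_{j\in g\setminus h}r_j\le(1+\eps)F(g).
\]
It therefore suffices to apply Lemma~\ref{lem:fixed} to $h$ and reconstruct $g\setminus h$ as zero.

Otherwise $D(g)\ge\eps\theta|h|\ge Kp\theta/\eps$.
Reconstruct each coordinate with $v_j<e^\eps\theta$ as zero, at a cost of at most $e^\eps\min\{v_j,\theta\}$.
Cut the other coordinates into blocks of width $p$ and at most one shorter block.
Apply Lemma~\ref{lem:fixed} to each block $h'$ with $k'=\lfloor e^{\load_{h'}(\theta)/2}\rfloor$.
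The product of the resulting codebooks has at most $e^{B/2}=k$ points.
Each full block has error at most $(1+O(\eps))p\theta$ by Lemma~\ref{lem:block}.
The short block has error at most $(1+O(\eps))Kp\theta=O(\eps)D(g)$ by~\eqref{eq:scalar}.
The total is at most $(1+O(\eps))D(g)$.
Since $D(g)\le F(g)$, this codebook and $\hat F(g)=D(g)$ have the required properties.
\end{proof}

\section{Segmentation Reduced to a Shortest Path}\label{sec:path}

Now let $F$ be any $K$-regular cost.
We proceed in three steps.
First, we find a near-optimal segmentation whose segments are narrow.
Second, we bound the loads of its segments at a common level and remove the extreme variances.
Third, we search all segmentations of this form by dynamic programming.

Let $\lambda$ be the $m$-th largest variance, and set
\[
w=\lceil B/\eps\rceil,\qquad M=(2Kw^2)^3,\qquad t_0=\frac{\lambda}{k^2},\qquad t_1=\frac{w^2k^2\lambda}{\eps},\qquad H=\ln\frac{t_1}{t_0}.
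\]
Then $w\ge1/\eps$ and $H=2B+\ln(w^2/\eps)=O(\ln(k/\eps))$.
Call coordinate $j$ \emph{dominant} if $v_j>t_1$.
The number $m_1$ of dominant coordinates is less than $m$.
By Lemma~\ref{lem:basic}(ii),
\begin{equation}\label{eq:optlb}
\OPT\ge v([d])/k^2\ge\max\{mt_0,\ m_1t_1/k^2\}.
\end{equation}

\subsection{Segments are Narrow}

A small penalty on quantized coordinates removes those that receive almost no information.
Let $G^*=(g_1,\dots,g_m)$ minimize
\[
\Phi(G)=e^\eps\sum_{i=1}^mF(g_i)+v(g_0).
\]
Then $\cost(G^*)\le\Phi(G^*)\le e^\eps\,\OPT$.
The segmentation $G^*$ is used only in the analysis.

\begin{lemma}[Width Bound]\label{lem:width}
Every segment $g$ of $G^*$ satisfies $|g|\le B/\eps\le w$ and $F(g)\ge\eps|g|\,\theta(g)$.
\end{lemma}

\begin{proof}
Let $r$ attain $F(g)$.
By (a), moving $j\in g$ to $g_0$ changes $\Phi$ by at most $v_j(1-e^{\eps-r_j})$.
Minimality forces $r_j\ge\eps$ for all $j\in g$.
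The two claims now follow from (b) and from Lemma~\ref{lem:basic}(iii).
\end{proof}

\subsection{A Common Water Level}

The segments of $G^*$ may have very different water levels.
However, a segment whose level is far above that of $w$ others cannot have many coordinates, since it would gain by handing them out.
The next lemma makes this tradeoff precise.

Order the segments so that $\theta(g_1)\le\dots\le\theta(g_m)$, and put $s=\min\{m,w\}$.
Let $t$ be the point of $[t_0,t_1]$ nearest to $\theta(g_s)$.
Define
\[
L=B+\frac{AH}{\eps},\qquad\text{where }A=6K\text{ if }B>\ln M\text{, and }A=B\text{ otherwise.}
\]
The inequality $B\le\ln M$ implies $B\le3\ln(2K)+6\ln(2B/\eps)$, and hence $B=O(\ln(1/\eps))$.
So in both cases $H\le L=O(H/\eps^2)$.

\begin{lemma}[Load Bound]\label{lem:loadbound}
Every segment $g$ of $G^*$ without a dominant coordinate satisfies $\load_g(Mt)\le L$.
\end{lemma}

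\begin{proof}
Put $\theta=\theta(g)$.
If $\theta\le Mt$, the load is at most $B$.
Otherwise $Mt<\theta<\max_{j\in g}v_j\le t_1$, so $x=\ln(\theta/t)$ lies in $(\ln M,H]$.
Since $\load_g(Mt)\le\load_g(t)\le B+|g|x$, it suffices to prove that $|g|x\le AH/\eps$.
If $B\le\ln M$, this follows from Lemma~\ref{lem:width}.
Assume from now on that $B>\ln M$.

Because $t<t_1$, we have $\theta(g_s)\le t<\theta$.
Thus $g$ comes after $g_s$, so $s=w$.
The segments $g_1,\dots,g_w$ all have load at most $B$ at level $t$.
Put $u=\frac13\min\{x,B\}$, so that $e^u\ge2Kw^2$.
Move every $j\in g$ with $v_j\le\theta e^u$ into a different one of $g_1,\dots,g_w$.
This is possible since $|g|\le w$.

At level $\theta e^{-u}=te^{x-u}$, a moved coordinate has load at most $2u$.
By~\eqref{eq:load}, a receiving segment now has load at most
\[
(B-x+u)_++2u=\max\{B-x+3u,\ 2u\}\le B
\]
at that level.
By (c), the receiving segments together cost at most $w\cdot K(w+1)\theta e^{-u}\le\theta$.

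Each coordinate that stays in $g$ contributed more than $u$ to $\load_g(\theta)=B$.
At most $B/u$ coordinates stay, and their water level is at most $\theta$, so they cost at most $K\theta B/u$.
The set $g_0$ has not changed.
Lemma~\ref{lem:width} and the minimality of $G^*$ therefore give
\[
\eps|g|\theta\le F(g)\le\theta+K\theta B/u\le2K\theta B/u .
\]
Hence $|g|x\le6KBx/(\eps\min\{x,B\})=6K\max\{x,B\}/\eps\le6KH/\eps$.
\end{proof}

\begin{lemma}[Structured Solution]\label{lem:structure}
There is a segmentation of cost at most $(1+O(\eps))\OPT$ in which every dominant coordinate is a segment by itself, and every other segment $g$ satisfies
\begin{equation}\label{eq:structure}
|g|\le w,\qquad\load_g(Mt)\le L,\qquad\eps t/w^2\le v_j\le t_1\quad\text{for all }j\in g.
\end{equation}
\end{lemma}

\begin{proof}
Start from $G^*$.
Let $h$ consist of the dominant coordinates and of all coordinates that share one of $g_1,\dots,g_m$ with a dominant coordinate.
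Then $|h|\le wm_1$.
Remove $h$ from the segments and from $g_0$.
By Lemma~\ref{lem:basic}(i), this saves at least $\sum_{j\in h}F(\{j\})$.

Reinsert the elements of $h$ one at a time.
If $v_j\le\lambda$, put $j$ in $g_0$.
If $v_j>\lambda$, choose a segment that currently has no variance above $\lambda$, move its contents to $g_0$, and put $j$ there alone.
Such a segment exists because fewer than $m$ variances exceed $\lambda$.
Each insertion costs at most $F(\{j\})+w\lambda$.
By~\eqref{eq:optlb}, the net increase is at most $w^2m_1\lambda=\eps m_1t_1/k^2\le\eps\,\OPT$.
A new singleton that is not dominant has load at most $H\le L$ at level $Mt$.
The other nonempty segments without a dominant coordinate are covered by Lemmas~\ref{lem:width} and~\ref{lem:loadbound}.

Finally, move all coordinates with $v_j<\eps t/w^2$ to $g_0$.
At most $mw$ coordinates move, so this costs at most $\eps mt/w$.
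If $t=t_0$, this is at most $\eps\,\OPT$ by~\eqref{eq:optlb}.
Otherwise $t\le\theta(g_s)$, so each of $g_s,\dots,g_m$ costs at least $t$ in $G^*$.
There are $m-s+1\ge m/w$ such segments, and hence $\eps mt/w\le\eps\,\cost(G^*)$.
\end{proof}

\subsection{The Dynamic Program}

We describe a segment by the number of coordinates it has of each rounded size, as in \citet{hs}.
We then use the dynamic program of \citet{ew}, which rests on the Steinitz lemma.
In the form due to \citet{gs}, the lemma says that for any norm on $\R^n$, vectors of norm at most $1$ that sum to zero can be ordered so that every partial sum has norm at most $n$.
For fixed $\eps$, the usual $\ell_\infty$ norm would give $k^{O(\log\log k)}$ states.
Lemma~\ref{lem:loadbound} lets us use a weighted norm with only polynomially many.

\begin{theorem}[Segmentation Scheme]\label{thm:seg}
Let $F$ be $K$-regular, suppose that estimates $\hat F=(1\pm O(\eps))F$ are available, and put $N=(k/\eps)^{\eps^{-1}\ln(1/\eps)}$.
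A deterministic algorithm finds a segmentation $G$ with $\cost(G)\le(1+O(\eps))\OPT$ and a number $V=(1\pm O(\eps))\OPT$.
It uses $N^{O(1)}$ estimates, all for segments of width at most $w$, and $d\,N^{O(1)}$ further operations.
\end{theorem}

\begin{proof}
Round every variance up to an integer power of $e^\eps$.
By Lemma~\ref{lem:basic}(i), the cost of each segmentation grows by a factor between $1$ and $e^\eps$.
We apply the preceding lemmas to the rounded instance.

\emph{Types.}
Let $\tau$ be the least power of $e^\eps$ that is at least $Mt$.
The algorithm does not know $t$, so it tries all $O(H/\eps)$ powers of $e^\eps$ in $[Mt_0,eMt_1]$.
Say that the variance $\tau e^{\eps i}$ has \emph{type} $i$.
For the correct $\tau$, all variances allowed by~\eqref{eq:structure} have types in $[-T_0,T]$, where
\[
T=\lfloor H/\eps\rfloor,\qquad T_0=\lceil\eps^{-1}\ln(eMw^2/\eps)\rceil=O(\eps^{-1}\ln w)=O(T).
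\]
We use vectors $y=(y_*,y_{-T_0},\dots,y_T)$ of dimension $n=T+T_0+2=O(T)$.
The entry $y_*$ counts segments, and $y_i$ counts coordinates of type $i$.
Define the norm
\[
\|y\|=\max\Big\{|y_*|,\ \ \frac1w\sum_{i=-T_0}^T|y_i|,\ \ \frac\eps L\sum_{i=1}^Ti\,|y_i|\Big\}.
\]

\emph{Steps.}
A \emph{step} is one of the following:
\begin{itemize}
\item a nonnegative integer vector with $y_*=1$ and $\|y\|\le1$, priced at $\hat F$ of the segment it describes;
\item the unit vector of a type $i$, which describes an unquantized coordinate and has price $\tau e^{\eps i}$;
\item the zero vector, with price zero.
\end{itemize}
Every step has norm at most $1$, since $\eps T\le L$.
Let $a_*=m-m_1$, let $a_i$ be the number of non-dominant coordinates of type $i$, and put $q=a_*+d\le2d$.

Any $q$ steps that sum to $a$ define a segmentation, once we give each dominant coordinate its own segment and leave the types below $-T_0$ unquantized.
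Define its \emph{value} as the total price of the steps, plus the estimated cost of the dominant singletons, plus the variance of the types below $-T_0$.
By homogeneity, one estimate serves for all singletons.
For every candidate $\tau$, the value is within a factor $1\pm O(\eps)$ of the cost.

For the correct $\tau$, the segmentation of Lemma~\ref{lem:structure} arises in this way.
Indeed, a segment that satisfies~\eqref{eq:structure} has $\eps\sum_{i\ge1}iy_i=\load_g(\tau)\le L$.
Subtracting $a/q$ from each of the $q$ steps gives vectors of norm at most $2$ that sum to zero.
By the Steinitz lemma, the steps can be ordered so that the $\ell$-th partial sum lies in
\[
\mathcal L_\ell=\{y\in\mathbb Z^n:\|y-\ell a/q\|\le2n\}.
\]
The algorithm finds the cheapest path of steps from $0$ to $a$ through the layers $\mathcal L_0,\dots,\mathcal L_q$, if there is one.
It returns the segmentation of least value over all $\tau$, and lets $V$ be that value.
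Both accuracy claims follow.

\emph{Counting states.}
The set of steps, and an integer translate of each layer, lie in $\{y\in\mathbb Z^n:\|y\|\le4n\}$.
We bound the size of this set.
Since $n=O(w^2)$, the entries $y_*,y_{-T_0},\dots,y_0$ take at most
\[
(8nw+1)^{T_0+2}=\exp\big(O(\eps^{-1}\ln^2w)\big)=N^{O(1)}
\]
values.
Here we used $\ln^2w=O(B+\ln^2(1/\eps))$.

The other entries satisfy $\sum_{i=1}^Ti|y_i|\le W$, where $W=4nL/\eps=O(T^2/\eps^2)$.
The unit cubes $y+[0,1)^T$ at the nonnegative solutions are disjoint.
They lie in the simplex $\{z\ge0:\sum_iiz_i\le W+T^2\}$, whose volume is $(W+T^2)^T/(T!)^2$.
Allowing for signs, the number of solutions is at most
\[
\frac{2^T(W+T^2)^T}{(T!)^2}\le\big(2e^2(1+W/T^2)\big)^T=\exp\big(O(T\ln(1/\eps))\big)=N^{O(1)}.
\]
The steps can be listed by backtracking, and the reachable states of each layer are generated from those of the previous layer.
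The total work is $d\,N^{O(1)}$.
\end{proof}

\section{The Algorithm}\label{sec:algorithm}

The listing below combines the preceding sections.
Its output is an ordinary product quantizer, so encoding and decoding need no change.

{\small
\begin{verbatim}
fit(Sigma, k, m, eps):
  U, v <- eig(Sigma)                          # optimal rotation
  v'   <- round_up(v, eps)                    # powers of exp(eps)
  for each candidate level tau:               # Section 4.3
    G[tau], V[tau] <- cheapest_path(v', k, m, tau, eps)
  tau  <- argmin V
  cs   <- [codebook(v[g], k, eps) for g in G[tau]]      # Section 3
  return U, G[tau], cs, V[tau] / (1 + O(eps)) # last entry: lower bound
\end{verbatim}
}

\begin{theorem}[Approximation Scheme for PQ]\label{thm:main}
For every $\Sigma\succ0$, $m\le d$, $k\ge2$ and $\eps\in(0,1/2]$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For the exact cost, a deterministic algorithm running in time $d\cdot k^{f(\eps)}$ outputs a rotation, $m$ segments, a codebook of at most $k$ points for each segment, and a number $\mathrm{LB}_\eps$.
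The reconstruction $\hat X$ of the resulting quantizer satisfies
\[
\mathrm{LB}_\eps\;\le\;\OPT\;\le\;\E\|X-\hat X\|^2\;\le\;(1+\eps)\,\mathrm{LB}_\eps .
\]
\item For the EZ cost with any $C$ and $\varphi$, a deterministic algorithm outputs $G$ and $\mathrm{LB}_\eps$ with
\[\mathrm{LB}_\eps\le\OPT\le\cost(U^\top,G)\le(1+\eps)\,\mathrm{LB}_\eps.\]
It uses $d\cdot(k/\eps)^{O(\eps^{-1}\ln(1/\eps))}$ operations and evaluations of the EZ cost.
The implied constant depends only on an upper bound for $C-\varphi(C)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both costs are regular by Lemma~\ref{lem:regular}, so Theorem~\ref{thm:seg} applies.
For the exact cost, Theorem~\ref{thm:single} supplies the estimates.
It also supplies codebooks for the chosen segments, with their original variances, in total time $d\cdot k^{f(\eps)}$.
Set $\mathrm{LB}_\eps=V/(1+c\eps)$ for a large enough constant $c$.
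This proves both parts with $1+O(\eps)$ in place of $1+\eps$, and it remains to divide $\eps$ by a constant.
\end{proof}

\emph{Comparison with EZPQ.}
The gap between the two guarantees reflects a gap between the algorithms.
Take $m=2$ and the variances $(k,k,k^{2/3},k^{2/3},k^{2/3})$.
Grouping equal variances gives two segments of water level $1$, so $\OPT\le5K$.
The packer \texttt{lpt}, which \citet{lpi} use for EZPQ, puts the two largest coordinates in different segments.
Then either a small coordinate is unquantized, at cost $k^{2/3}$, or two small coordinates join a large one, at cost at least $3k^{1/9}$ by Lemma~\ref{lem:basic}(i) and (ii).
The true error of EZPQ is thus $\Omega(k^{1/9})\cdot\OPT$, whatever $\varphi$ and codebooks it uses.
Their optional local search with swaps can repair this instance.
The next section shows that no method that is polynomial in $d$ and $\log k$ can repair all instances, unless $\mathrm P=\mathrm{NP}$.

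\section{No Fully Polynomial Scheme Exists}\label{sec:hard}

This section shows that the exponent in Theorem~\ref{thm:main} cannot be traded for a polynomial in $1/\eps$, and that $k$ cannot be replaced by $\log k$.
For the first claim we need Zador's formula in dimension three with a polynomial remainder.
Any exponent will do, and Appendix~\ref{app:zador} proves the following crude one.

\begin{lemma}[Zador's Formula with a Remainder]\label{lem:zador}
There is a constant $\zeta>0$ such that, uniformly for $v_1,v_2,v_3\in[1,2]$, the exact cost is
$\zeta\,(v_1v_2v_3)^{1/3}\,k^{-2/3}\,\big(1+O(k^{-1/120})\big)$.
\end{lemma}

\begin{theorem}[Hardness]\label{thm:hard}
Let $I$ be the bit length of $\Sigma$. Unless $\mathrm P=\mathrm{NP}$, no algorithm finds a pair $(R,G)$
\begin{enumerate}[label=(\roman*)]
\item of exact cost at most $(1+\eps)\OPT$ in time $\mathrm{poly}(I,k,1/\eps)$;
\item of exact cost at most $2^d\,\OPT$ in time $\mathrm{poly}(I,\log k)$;
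\item of EZ cost at most $(1+\eps)\OPT$ in time $\mathrm{poly}(I,1/\eps)$.
\end{enumerate}
In (iii), $C$ and $\varphi$ are fixed, $4^{-\varphi}$ is continuously differentiable and strongly convex, and $\varphi,\varphi'$ are computable in polynomial time.
The spline of \citet{lpi} for $C=8$ is of this kind.
\end{theorem}

\begin{proof}
We reduce from \textsc{3-Partition}.
The input consists of $d=3m$ integers $a_j\in(P/4,P/2)$ with sum $mP$, and the question is whether they split into $m$ triples of sum $P$.
The problem is NP-complete even when $P$ is polynomial in $m$~\citep{gj}.
In a no-instance, every segmentation leaves a coordinate unquantized or has a segment with $\sum_{j\in g}a_j\ge P+1$.
We may assume that $m$ is large.
Each reduction takes $\Sigma$ diagonal.
Irrational variances are rounded to polynomially many bits, which has a negligible effect by Lemma~\ref{lem:basic}(i).

(i) Put $v_j=e^{a_j/P}\in[1,2]$ and $k=1/\eps=(mP)^c$, for a large integer constant $c$.
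Under any rotation, all eigenvalues of all principal blocks lie in $[1,2]$.
A solution with an unquantized coordinate, or with a segment of width at least $4$, costs at least $k^{-1/2}$ by Lemma~\ref{lem:basic}(ii).
A solution made of triples costs $O(mk^{-2/3})$.
So every solution of cost at most $2\,\OPT$ consists of $m$ triples.
By Lemma~\ref{lem:zador}, its cost is $\zeta k^{-2/3}(1+O(k^{-1/120}))$ times its \emph{score} $\sum_i\det(\tilde\Sigma_{g_i})^{1/3}$.

In the eigenbasis the score is $e^{1/3}\sum_ie^{\delta_i/3}$, where $\delta_i=\sum_{j\in g_i}a_j/P-1$ and $\sum_i\delta_i=0$.
Recall that $e^x\ge1+x+x^2/4$ for $|x|\le1$.
The least score in the eigenbasis is therefore $e^{1/3}m$ in a yes-instance, and at least $e^{1/3}(m+1/(36P^2))$ in a no-instance.
Since the eigenbasis attains $\OPT$, the score of the returned pair is within a factor $1\pm O(\eps+k^{-1/120})$ of this least score.
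For large $c$, computing it decides the instance.

(ii) Put $k=2^{d^2P}$ and $v_j=4^{d^2a_j}$.
A triple of sum $P$ has water level $1$, so $\OPT\le Kd$ in a yes-instance.
An unquantized coordinate costs at least $4^d$.
By Lemma~\ref{lem:basic}(ii), so does a segment with $\sum_ja_j\ge P+1$.
Hence $\OPT\ge4^d$ in a no-instance.
We can evaluate the returned pair within a factor $K$ by applying $D$ to the eigenvalues of its blocks.
This decides the instance, since $4^d>2^dK^2d$ for large $d$.

(iii) Put $\psi=4^{-\varphi}$, $b_j^*=Ca_j/P$ and $v_j=1/|\psi'(b_j^*)|$.
Strong convexity gives a constant $c>0$ such that
\[
v_j\psi(b)\ge v_j\psi(b_j^*)-(b-b_j^*)+c\,(b-b_j^*)^2\qquad\text{for }0\le b\le C .
\]
Let $b$ be the EZ allocation of a segmentation $G$, with $b_j=0$ on $g_0$.
Then $\sum_jb_j\le mC=\sum_jb_j^*$, so
\[
\cost(G)\ge V^*+c\sum_j(b_j-b_j^*)^2,\qquad\text{where }V^*=\sum_jv_j\psi(b_j^*)=\Theta_\varphi(d).
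\]
In a yes-instance, $\OPT=V^*$.
In a no-instance, every $G$ has a coordinate with $b_j^*-b_j\ge C/(Pd)$, so $\OPT\ge V^*+cC^2/(Pd)^2$.
Taking $\eps$ to be a small multiple of $1/(P^2d^3)$ and evaluating the returned pair decides the instance.
\end{proof}

\section{Summary and Conclusion}

Gaussian PQ has a polynomial-time approximation scheme (Theorem~\ref{thm:main}) and, unless $\mathrm P=\mathrm{NP}$, no fully polynomial one (Theorem~\ref{thm:hard}).
Both statements hold for the true mean squared error and for the EZ cost.
Compared with~\eqref{eq:old}, the new guarantee needs no distortion model, allows any bit budget, includes the codebooks, and reaches any prescribed ratio on every instance.

The scheme is a theoretical result.
Its exponent $f(\eps)$ is very large, and EZPQ remains the practical choice on spectra that pack well.
Our lower bounds leave open whether a running time of $f(\eps)\cdot\mathrm{poly}(d,k)$ is possible.

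\appendix
\section{Zador's Formula with a Remainder}\label{app:zador}

This appendix proves Lemma~\ref{lem:zador}.
We follow the classical proof, which tiles space by cubes and shields them from each other with extra centers~\citep{gl}, and we keep track of the errors.
In the spirit of \citet{gll}, we use a Lagrangian form.
For a nonnegative function $\rho$ on $\R^3$, let
\[
\Gamma(\rho)=\inf_S\Big\{|S|+\int\dist(x,S)^2\rho(x)\,dx\Big\},
\]
where $S$ ranges over nonempty finite sets.
Put $\gamma(\ell)=\Gamma(\mathbf 1_{[0,\ell]^3})$.
By scaling, a constant $\rho$ on a cube of side $h$ has $\Gamma=\gamma(h\rho^{1/5})$.

\emph{Step 1: cubes.}
Let $Q$ be a cube of side $\ell\ge4$, and let $Q'$ be the concentric cube of side $\ell-2$.
Take a set $W$ of $O(\ell^2)$ points such that every point of $\partial Q'$ is within distance $1$ of $W$.
Given $S$, put $S'=(S\cap\operatorname{int}Q)\cup W$.
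A line segment from $x\in Q'$ to a point $y\notin\operatorname{int}Q$ meets $\partial Q'$ at distance at least $1$ from $y$.
Hence $\dist(x,S')\le\dist(x,S)$ on $Q'$.
The shell $Q\setminus Q'$ has volume $O(\ell^2)$, and $\dist(x,S')\le3$ on it.
Therefore
\begin{equation}\label{eq:local}
|S\cap\operatorname{int}Q|+\int_Q\dist(x,S)^2\,dx\ge\gamma(\ell)-O(\ell^2).
\end{equation}
Tiling a cube of side $n\ell$ now gives $n^3(\gamma(\ell)-O(\ell^2))\le\gamma(n\ell)\le n^3\gamma(\ell)$.
Since $\gamma$ is nondecreasing, the upper and lower limits of $\gamma(x)/x^3$ as $x\to\infty$ are both within $O(1/\ell)$ of $\gamma(\ell)/\ell^3$.
So the limit $\gamma_0$ exists, and $\gamma(\ell)=\gamma_0\ell^3+O(\ell^2)$.
Moreover $\gamma_0\ge1/10$, because $\ell^3/10$ unit balls cover less than half of the cube.

\emph{Step 2: Gaussians.}
Let $\phi$ be the density of $X\sim\N(0,\mathrm{diag}(v_1,v_2,v_3))$, and let $\Lambda$ be large.
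Take a grid of cubes of side $h=\Lambda^{-1/10}$, and keep those that meet the ball $\|x\|^2\le\frac12\ln\Lambda$.
On each kept cube, $\phi=\Omega(\Lambda^{-1/4})$ and $\phi$ varies by a factor $1+O(\Lambda^{-1/20})$.
In particular, $h(\Lambda\phi)^{1/5}=\Omega(\Lambda^{1/20})$ there.

For a lower bound on $\Gamma(\Lambda\phi)$, replace $\phi$ by its minimum on each kept cube and sum the rescaled inequalities~\eqref{eq:local}.
For an upper bound, replace $\phi$ by its maximum and take the union of near-optimal sets for the kept cubes.
In both cases these cubes contribute
\[
\big(1+O(\Lambda^{-1/20})\big)\,\gamma_0\Lambda^{3/5}\int_{\text{kept cubes}}\phi^{3/5}.
\]
Outside the ball, $\int\phi^{3/5}=O(\Lambda^{-3/80})$ and $\int\phi=O(\Lambda^{-1/16})$.
To cover that region in the upper bound, add the codebook~\eqref{eq:scalar} with $t=\Lambda^{-0.38}$.
It has $O(\Lambda^{0.57})$ points.
By Cauchy-Schwarz, the integral outside the ball is then $O(\Lambda\cdot t\cdot\Lambda^{-1/32})=O(\Lambda^{0.59})$.
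Altogether,
\begin{equation}\label{eq:lagrange}
\Gamma(\Lambda\phi)=a\Lambda^{3/5}\big(1+O(\Lambda^{-1/100})\big),\qquad a=\gamma_0\int\phi^{3/5}=c_0\,(v_1v_2v_3)^{1/5},
\end{equation}
where $c_0>0$ is an absolute constant.

\emph{Step 3: a prescribed number of centers.}
Let $F_n$ be the optimal error with $n$ centers, so that $\Gamma(\Lambda\phi)=\min_n(n+\Lambda F_n)$.
Let $n=n(\Lambda)$ attain this minimum, and put $\eta=\Lambda^{-1/200}$.
By~\eqref{eq:lagrange},
\[
n+\Lambda F_n=a\Lambda^{3/5}\big(1+O(\eta^2)\big),\qquad
n+(1\pm\eta)\Lambda F_n\ge a\Lambda^{3/5}\big(1\pm\tfrac35\eta-O(\eta^2)\big).
\]
Subtracting, once for each sign, gives $F_n=\frac35a\Lambda^{-2/5}(1+O(\eta))$, and hence $n=\frac25a\Lambda^{3/5}(1+O(\eta))$.

Given a large $k$, define $\Lambda$ by $k=\frac25a\Lambda^{3/5}$.
Then $F_k\ge(\Gamma(\Lambda\phi)-k)/\Lambda\ge\frac35a\Lambda^{-2/5}(1-O(\eta))$.
For $\Lambda'=(1-c\eta)\Lambda$ with a large enough constant $c$, we have $n(\Lambda')\le k$.
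Hence $F_k\le F_{n(\Lambda')}=\frac35a\Lambda^{-2/5}(1+O(\eta))$.
Substituting for $\Lambda$ gives
\[
F_k=\tfrac35\big(\tfrac25\big)^{2/3}a^{5/3}k^{-2/3}\big(1+O(k^{-1/120})\big),
\]
and $a^{5/3}=c_0^{5/3}(v_1v_2v_3)^{1/3}$. \qed

\end{document}
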